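# On the Solvability of a System of General Variational Inclusions in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a system of two variational inclusions, due to Noor, Noor and Al-Said, in which each inclusion is written in its own coordinates, $g$ or $h$. We ask how far $h\circ g^{-1}$ may be from a similarity before the system loses its solutions. We assume that each forward operator is strongly monotone and Lipschitzian in its own coordinates, and that each forward step is a contraction there. A problem about two triangles then determines a threshold, below which every system in a finite-dimensional space is solvable. Above it, unsolvable finite-dimensional systems exist, provided the monotonicity constants are smaller than the Lipschitz constants. We find the threshold in closed form on an explicit range of parameters, which includes all small step sizes. For small steps it has the order of the square root of the step size, whereas uniqueness can already fail at the order of the step size. For some other parameters, semialgebraic coordinates have a strictly larger threshold than general ones.

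**Keywords:** System of general variational inclusions; resolvent operator; existence of solutions; Kantorovich inequality; Lipschitz extension.

## 1. Introduction

Systems of variational inequalities and inclusions describe the equilibria of two projection or resolvent steps applied in turn. Verma [13] studied such a system on a convex set, and many extensions have followed, see [7, 8, 9] and the references therein. The system of Noor, Noor and Al-Said [7] has an unusual feature. Its first inclusion sees both unknowns through an operator $g$, and its second sees both through another operator $h$. Each step may therefore be a contraction in its own coordinates while their composition is not. In [7] a solution is assumed to exist, and the existence of a unique solution is listed as an open problem. The existence theorems known to us for systems of this kind, such as that of Petrot and Balooee [9], establish uniqueness at the same time. So do the criteria for feedback loops in [1], which use the scaled relative graphs of [10].

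In this paper, we ask how different $g$ and $h$ may be if only existence is required. In finite dimensions the answer lies far outside the range of uniqueness. For example, let $g-I$ and $h-I$ be $\nu$-Lipschitzian, and let $\tau$ be the sum of the two step sizes, weighted by the monotonicity constants. The conditions of [7] force $\tau>2\nu$. We show that, for small steps, $\tau\ge(4+o(1))\nu^2$ is enough, and that the constant $4$ cannot be lowered in general. This follows from two results for contractive forward steps. Theorem 4.1 locates the threshold for solvability in all finite dimensions, with sharpness proved when the monotonicity and Lipschitz constants differ. Theorem 4.2 treats steps smaller than the reciprocals of the monotonicity constants. It gives a closed formula for the threshold for semialgebraic coordinates, and decides exactly when the two thresholds agree.

The gain comes from the fact that the same operator acts on both unknowns. Using the extra quadratic inequalities satisfied by a repeated nonlinearity is an idea from control theory [2], where it is known that such multipliers need not work incrementally [6]. The reduction of operator classes to finitely many inner product inequalities follows [11]. Our construction of unsolvable systems uses the familiar device of simulating a map by a small perturbation of the identity, as in [3].

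## 2. Preliminaries

Let $H$ be a real Hilbert space, $A$ a maximal monotone operator on $H$, and $T_1,T_2,g,h:H\to H$ operators with $g,h$ bijective. For $\rho,\eta>0$, we consider the problem [7] of finding $x,y\in H$ such that

$$\left.\begin{array}{l}0\in\rho T_1(y)+\rho A(g(x))+g(x)-g(y)\\ 0\in\eta T_2(x)+\eta A(h(y))+h(y)-h(x)\end{array}\right\}.\tag{1}$$

Write $\rho_1=\rho$, $\rho_2=\eta$ and $\varphi=h\circ g^{-1}$. The following hypotheses are in force throughout.

**(H1)** The operator $T_1\circ g^{-1}$ is $r_1$-strongly monotone and $\mu_1$-Lipschitzian, and $T_2\circ h^{-1}$ is $r_2$-strongly monotone and $\mu_2$-Lipschitzian. Here $0<r_i\le\mu_i$ and $0<\rho_i<2r_i/\mu_i^2$.

**(H2)** We have $\varphi=W(I+e)$, where $W$ is a similarity (a positive multiple of an orthogonal operator) and $e$ is $\varepsilon$-Lipschitzian, with $0\le\varepsilon<1$. We then say that the system has *mismatch* $\varepsilon$. It also has every larger mismatch below $1$.

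We set

$$a_i=1-\rho_ir_i,\qquad s_i=\rho_i\sqrt{\mu_i^2-r_i^2},\qquad q_i=\sqrt{a_i^2+s_i^2}.$$

The bound on $\rho_i$ in (H1) says that $q_i<1$. The following special cases illustrate the hypotheses.

**I.** If $g=h$, the mismatch is $0$. For $g=h=I$, $T_1=T_2$ and $A=N_K$, the normal cone of a closed convex set $K$, problem (1) is the system of [13].

**II.** If $\varphi$ is an invertible matrix with condition number $\kappa$, the polar decomposition gives (H2) with $\varepsilon=(\kappa-1)/(\kappa+1)$.

**III.** Suppose, as in [7], that $T_i$ itself is $r_i$-strongly monotone and $\mu_i$-Lipschitzian. Let $g-I$ and $h-I$ be $\nu$-Lipschitzian, with $\nu<\min_i r_i/\mu_i$. Since $\varphi-I=(h-g)\circ g^{-1}$, the constants in (H1) and (H2) can be taken to be

$$\frac{r_i-\nu\mu_i}{(1+\nu)^2},\qquad\frac{\mu_i}{1-\nu},\qquad\varepsilon=\frac{2\nu}{1-\nu}.\tag{2}$$

We use two classical results. Kirszbraun's theorem [5] states that a Lipschitzian map from a subset of one Euclidean space into another extends to the whole space with the same constant. Schaefer's theorem [12] states that a continuous map $F:\mathbb R^n\to\mathbb R^n$ has a fixed point if the solutions of $v=tF(v)$, $0\le t\le1$, form a bounded set.

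## 3. Fixed point formulation

In this Section, we rewrite (1) as a fixed point problem, define the threshold, and prove the auxiliary results.

The resolvent $J_\rho=(I+\rho A)^{-1}$ is defined on all of $H$ and is firmly nonexpansive:

$$\|J_\rho v-J_\rho\bar v\|^2\le\langle v-\bar v,J_\rho v-J_\rho\bar v\rangle.$$

For $A=N_K$ it is the projection $P_K$. Put $S_1=I-\rho T_1\circ g^{-1}$ and $S_2=I-\eta T_2\circ h^{-1}$. The definition of the resolvent gives the following equivalence.

**Lemma 3.1** [7]**.** The pair $(x,y)$ solves (1) if and only if $u=g(x)$ and $w=g(y)$ satisfy

$$u=J_\rho S_1(w),\qquad\varphi(w)=J_\eta S_2(\varphi(u)).\tag{3}$$

**Definition 3.1.** A pair of vectors $(v,p)$ is *$i$-admissible* if

$$\langle v-p,v\rangle\ge\rho_ir_i\|v\|^2,\qquad\|v-p\|\le\rho_i\mu_i\|v\|.$$

Hypothesis (H1) says that all pairs $(v-\bar v,S_iv-S_i\bar v)$ are $i$-admissible. Conversely, any such $S_1,S_2$ and any $\varphi$ as in (H2) come from a system (1): take $g=I$, $h=\varphi$, $T_1=(I-S_1)/\rho$ and $T_2=(I-S_2)\circ\varphi/\eta$. For an $i$-admissible pair with $\|v\|=1$, we have

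$$m:=a_i-\langle p,v\rangle\ge0,\qquad\|p\|^2\le q_i^2-2m.\tag{4}$$

**Definition 3.2.** An *$\varepsilon$-configuration* consists of vectors $u,w,p,u',w',p'$ in an inner product space, with $w\ne0$, such that

$$\begin{array}{ll}(w,p)\text{ is 1-admissible},&\|u\|^2\le\langle p,u\rangle,\\ (u',p')\text{ is 2-admissible},&\|w'\|^2\le\langle p',w'\rangle,\end{array}\tag{5}$$

$$\|u'-u\|\le\varepsilon\|u\|,\quad\|w'-w\|\le\varepsilon\|w\|,\quad\|(u'-w')-(u-w)\|\le\varepsilon\|u-w\|.\tag{6}$$

We let $\varepsilon_*$ be the infimum of the $\varepsilon\in[0,1)$ for which one exists, and put $\varepsilon_*=1$ if there is none.

Condition (6) compares the triangles $0,u,w$ and $0,u',w'$. The number $\varepsilon_*$ depends only on $a_i,s_i$. For fixed $\varepsilon$, all the conditions are linear in the Gram matrix, so $\varepsilon_*$ can be computed by semidefinite programming and bisection.

For $\varepsilon<1$, conditions (4)–(6) show successively that $w',p',u',u$ are nonzero. They also give $\|u\|\le q_1\|w\|$ and $\|w'\|\le q_2\|u'\|$. Hence $u\ne w$, and there is no $0$-configuration. We may work in $V=\mathbb R^6$ with $\|w\|=1$. By compactness, $\varepsilon_*>0$, and the infimum is attained if $\varepsilon_*<1$.

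We call a linear map on $V$ a *complex scalar* if it is multiplication by some $\zeta\in\mathbb C$ for some orthogonal complex structure. Any nonzero vector can be sent to any vector by a complex scalar $Z$. For $v\neq0$, the pair $(v,Zv)$ is $i$-admissible exactly when $\zeta$ belongs to

$$\Omega_i=\{\zeta:\ \operatorname{Re}(1-\zeta)\ge\rho_ir_i,\ |1-\zeta|\le\rho_i\mu_i\}.$$

**Lemma 3.2.** If $\varepsilon_*<1$, every $\varepsilon_*$-configuration in $V$ satisfies $\|u\|^2=\langle p,u\rangle$ and $\|w'\|^2=\langle p',w'\rangle$.

**Proof.** Write $p=Z_1w$ and $p'=Z_2u'$ with complex scalars $Z_i$, and keep these relations as the vectors move. If the first inequality is strict, add $t(u'-u,w'-w)$ to $(u,w)$, with $t>0$ small. Then (5) persists, and (6) holds with $(1-t)\varepsilon_*/(1-t\varepsilon_*)<\varepsilon_*$. If the second is strict, subtract the same pair from $(u',w')$, which gives (6) with $(1-t)\varepsilon_*$. Both cases contradict minimality. □

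When $a_1,a_2>0$, we use the further constants

$$\beta=1+\sqrt{1-a_1a_2},\qquad\alpha_i=\frac{a_i}{\beta},\qquad k_i=\frac{q_i+s_i}{\beta},\qquad\bar\varepsilon=\frac{1-k_1k_2}{1+k_1k_2}.\tag{7}$$

With $\omega=\alpha_1\alpha_2$, we have $k_i\ge\alpha_i$ and

$$\beta=\frac2{1+\omega},\qquad a_i=\frac{2\alpha_i}{1+\omega},\qquad q_i=\frac{k_i^2+\alpha_i^2}{k_i(1+\omega)}.\tag{8}$$

Since $q_i+s_i<1+\sqrt{1-a_i^2}$ and $\sqrt{1-a_1^2}+\sqrt{1-a_2^2}\le2\sqrt{1-a_1a_2}$, we also have $k_1k_2<1$. Thus $0<\bar\varepsilon<1$.

**Lemma 3.3.** Let $a_1,a_2>0$ and let (5) hold. Put $z_1=w-\alpha_2u$ and $z_2=u-\alpha_1w$, and define $z_1',z_2'$ in the same way from $u',w'$. Then

$$k_1\|z_1'-z_1\|^2+k_2\|z_2'-z_2\|^2\ \ge\ \bar\varepsilon^{\,2}\left(k_1\|z_1\|^2+k_2\|z_2\|^2\right).\tag{9}$$

**Proof.** We first show that $\|z_2\|\le k_1\|z_1\|$. If $w=0$, then $u=0$, so we may assume $\|w\|=1$. Set

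$$D=1-k_1^2\alpha_2^2>0,\qquad c=\frac{\alpha_1-k_1^2\alpha_2}{D},\qquad R=\frac{k_1(1-\omega)}{D}.$$

Expanding and using (8), we find

$$\|z_2\|^2-k_1^2\|z_1\|^2=D\left(\|u-cw\|^2-R^2\right),\qquad Rq_1-ca_1=\frac{k_1^2-\alpha_1^2}{D}=R^2-c^2.$$

In particular $R\ge|c|$. Also $D\le1-\omega^2$, so $R\ge k_1/(1+\omega)\ge q_1/2$. By (4) and $q_1<1$, we have $\|p\|\le q_1-m$. Therefore

$$R\|p\|-c\langle p,w\rangle\le R(q_1-m)-c(a_1-m)\le R^2-c^2,$$

which is equivalent to $\|p/2-cw\|\le R-\|p\|/2$. Condition (5) says that $\|u-p/2\|\le\|p\|/2$. Hence $\|u-cw\|\le R$, as required. By symmetry, $\|z_1'\|\le k_2\|z_2'\|$.

Now consider the plane vectors

$$P=(\sqrt{k_1}\|z_1\|,\sqrt{k_2}\|z_2\|),\qquad P'=(\sqrt{k_1}\|z_1'\|,\sqrt{k_2}\|z_2'\|).$$

They lie within the angle $\arctan\sqrt{k_1k_2}$ of the first and second axes, respectively. Hence

$$\|P'-P\|\ge\cos\left(2\arctan\sqrt{k_1k_2}\right)\|P\|=\bar\varepsilon\|P\|.$$

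The left side of (9) is at least $\|P'-P\|^2$. □

The last lemma shows that many copies of a certain scalar equation can be made unsolvable by a perturbation of small relative size. The Lipschitz constant of the perturbation may be large.

**Lemma 3.4.** Let $f:[0,\infty)\to\mathbb R$ be $L$-Lipschitzian, with $f(0)=0$ and $f(\Lambda^k)=\lambda\Lambda^k$ for $k=0,1,\dots$, where $\lambda>1$ and $\Lambda\ge2$. For every $\delta'>0$, there exist $N\in\mathbb N$, $C>0$ and a Lipschitzian map $\Psi:\mathbb R^N\to\mathbb R_+^N$ with $\|\Psi(t)\|\le\delta'(\|t\|+C)$, such that no $t\in\mathbb R_+^N$ satisfies

$$t_j\ge f(t_j)+\Psi_j(t),\qquad j=1,\dots,N.\tag{10}$$

**Proof.** Choose $0<\theta\le1/4$ with $(L+1)\theta\le\lambda-1$. Then $f(s)>s$ whenever $|s-\Lambda^k|<\theta\Lambda^k$. The rest of $[0,\infty)$ consists of the intervals

$$I_0=[0,1-\theta],\qquad I_k=[(1+\theta)\Lambda^{k-1},(1-\theta)\Lambda^k],\quad k\ge1.$$

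Choose $N,C$ with $\delta'\sqrt N\ge(L+1)\Lambda$ and $\delta'C\ge L+1$. On a box $I_{n_1}\times\dots\times I_{n_N}$, let $k=\min_ln_l$, and let $j$ be the first index with $n_j=k$. On this box set $\Psi_j=(L+1)\Lambda^k$ and $\Psi_l=0$ for $l\ne j$. The growth bound holds there, because $\|t\|\ge\sqrt N\Lambda^{k-1}$ when $k\ge1$.

Take two different boxes and a coordinate in which they differ, and let $n$ be the larger of their indices in that coordinate. Their distance is at least $2\theta\Lambda^{n-1}$, while the values of $\Psi$ differ by at most $2(L+1)\Lambda^n$. So $\Psi$ is Lipschitzian on the union of the boxes. Extend it to $\mathbb R^N$, take positive parts, and project the result onto the ball about $0$ of radius $\delta'(\|t\|+C)$. The new map is Lipschitzian and has the same values on the boxes.

A solution of (10) has $t_l\ge f(t_l)$ for all $l$, so it lies in a box. For the corresponding $j$ and $k$, we get

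$$f(t_j)+\Psi_j(t)\ge-Lt_j+(L+1)\Lambda^k>t_j,$$

a contradiction. □

## 4. Main Results

In this Section, we show that $\varepsilon_*$ is the threshold for solvability, and then evaluate it. The constants $r_i,\mu_i,\rho,\eta$ are fixed as in (H1), and $0\le\varepsilon<1$.

**Theorem 4.1.**

(i) If $\varepsilon<\varepsilon_*$ and $\dim H<\infty$, every system (1) with mismatch $\varepsilon$ has a solution.

(ii) If $\varepsilon>\varepsilon_*$ and $r_i<\mu_i$ for $i=1,2$, there is a system (1) with mismatch $\varepsilon$, in some finite-dimensional space, that has no solution. One can take $g=I$ and $A=N_K$, with $K$ a polyhedral cone.

(iii) There is a system (1) with mismatch $\varepsilon$, in some Hilbert space, that has a solution with $x=y$ and also a second solution, if and only if $\varepsilon\ge\varepsilon_*$.

**Proof of (i).** By Lemma 3.1, it suffices to find a fixed point of $F=J_\eta S_2\varphi J_\rho S_1\varphi^{-1}$. If there is none, Schaefer's theorem gives $v_n=t_nF(v_n)$ with $t_n\in[0,1]$ and $\|v_n\|\to\infty$. Put

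$$w_n=\varphi^{-1}(v_n),\qquad p_n=S_1w_n,\qquad u_n=J_\rho p_n,$$

$$w_n'=W^{-1}v_n,\qquad u_n'=W^{-1}\varphi(u_n),\qquad p_n'=W^{-1}S_2\varphi(u_n).$$

Then $\|w_n\|\to\infty$, and all six sequences are $O(\|w_n\|)$. Divide them by $\|w_n\|$ and pass to a convergent subsequence, with limit $(u,w,p,u',w',p')$.

Compare each value of $S_1,S_2,J_\rho,t_nJ_\eta$ with the value of the same operator at $0$. The values at $0$ disappear in the limit, and $J_\rho$ and $t_nJ_\eta$ are firmly nonexpansive. Since the conditions in (5) are invariant under similarities, we obtain (5). The relations $u_n'=u_n+e(u_n)$ and $w_n'=w_n+e(w_n)$ give (6). As $\|w\|=1$, the limit is an $\varepsilon$-configuration, contrary to $\varepsilon<\varepsilon_*$.

**Proof of (iii).** Let $(u_0,u_0)$ and $(u_1,w_1)$ be different solutions of (3). Then $w_1\ne u_0$. Form the six vectors for each solution as above. Their differences are an $\varepsilon$-configuration, so $\varepsilon\ge\varepsilon_*$. The third inequality in (6) holds because the terms $e(u_0)$ cancel.

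Conversely, take an $\varepsilon_*$-configuration in $V$, with $p=Z_1w$ and $p'=Z_2u'$. By (6) and Kirszbraun's theorem, there is an $\varepsilon_*$-Lipschitzian $e$ with $e(0)=0$, $e(u)=u'-u$ and $e(w)=w'-w$. Choose a similarity $W$ with $Ww'=u$, and let $S_1=Z_1$, $S_2=WZ_2W^{-1}$ and $A=N_{\mathbb Ru}$. By Lemma 3.2, both $(0,0)$ and $(u,w)$ solve (3).

**Proof of (ii).** We repeat a configuration at infinitely many scales to obtain the function of Lemma 3.4. We then use auxiliary variables to introduce $\Psi$ without violating (H1).

*Step 1: a configuration with room to spare.* Fix $\varepsilon_0\in(\varepsilon_*,\varepsilon)$ and an $\varepsilon_*$-configuration in $V$, with $p=Z_1w$ and $p'=Z_2u'$. Shorten $w'$ slightly, so that $\langle Z_2u',w'\rangle>\|w'\|^2$. Since $r_i<\mu_i$, we can move the multiplier of $Z_i$ slightly into the interior of $\Omega_i$. By Lemma 3.2, multiplying $u$ by a factor close to $1$ then restores $\langle Z_1w,u\rangle=\|u\|^2$. If these changes are small, (6) holds with $\varepsilon_0$.

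Rescale all vectors so that $\|u\|=1$. Choose a similarity $W$, with ratio $\sigma$, such that $Ww'=u$, and replace $Z_2$ by $WZ_2W^{-1}$. We now have $\|Z_i\|\le q_i$ and

$$\langle Z_1w,u\rangle=1,\qquad\lambda:=\langle Z_2Wu',u\rangle>1.\tag{11}$$

*Step 2: repetition at all scales.* For $k\ge0$, put

$$e_0(0)=0,\qquad e_0(\Lambda^ku)=\Lambda^k(u'-u),\qquad e_0(\Lambda^kw)=\Lambda^k(w'-w).$$

By (6), $e_0$ is $\varepsilon_0$-Lipschitzian on each set $\{0,\Lambda^ku,\Lambda^kw\}$. For points $v,\bar v$ belonging to different $k$, we have

$$\|e_0(v)-e_0(\bar v)\|\le\varepsilon_0(\|v\|+\|\bar v\|)\le\varepsilon\|v-\bar v\|$$

once $\Lambda\ge2$ is large enough. Extend $e_0$ to an $\varepsilon$-Lipschitzian map on $V$. Set $\varphi_0=W(I+e_0)$ and

$$f(s)=\Big\langle Z_2\varphi_0\big(\langle Z_1\varphi_0^{-1}(su),u\rangle_+\,u\big),u\Big\rangle,$$

where the subscript $+$ denotes the positive part. Then $f$ is Lipschitzian and $f(0)=0$. By (11), $f(\Lambda^k)=\lambda\Lambda^k$.

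*Step 3: the constants.* Maps on $V$ will act on $V^N$ coordinatewise. For $c\in\mathbb R^N$, $v\in V$ and $X\in V^N$, write $c\otimes v=(c_jv)_j$ and $[X]=(\langle X_j,u\rangle)_j$. Let

$$H=V^N\times V^N\times\mathbb R,\qquad K=(\mathbb R_+u)^N\times(\mathbb Ru)^N\times\mathbb R_+,\qquad A=N_K.$$

The number $b_i=1-\rho_i(r_i+\mu_i)/2$ is interior to $\Omega_i$, so $|b_i|<1$. There is therefore a $\gamma\in(0,1]$, independent of $N$, such that the map

$$(X,Y,\xi)\mapsto(Z_iX,Z_iY,b_i\xi)\tag{12}$$

has $i$-admissible increments even after any $2\gamma$-Lipschitzian map is added to it. Define $\delta>0$ by $\varepsilon_0^2+4\delta^2=\varepsilon^2$. Take $N,C,\Psi$ from Lemma 3.4, with $\delta'=\delta\gamma^2/(4\sigma)$.

*Step 4: the map $\varphi$.* Let $B$ be a complex scalar with $Bw=w'-w$, so that $\|B\|\le\varepsilon_0$. Then $M=W(I+B)$ is a similarity with $Mw=u$. By (11), $\|w\|\ge1/q_1$, and hence

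$$\lambda_0:=\langle Z_2Mu,u\rangle\le q_2/\|w\|\le q_1q_2<1.$$

Let $0<\vartheta<\min\{1/2,1-\lambda_0\}$. By (11), some $v$ on the segment from $0$ to $u'-u-Bu$ satisfies

$$\langle Z_2(Mu+Wv),u\rangle=1-\vartheta.\tag{13}$$

Note that $\|Bu+v\|\le\varepsilon_0$ and $\|v\|\le2$. Let $\Pi_\xi$ be the projection of $\mathbb R^N$ onto the ball about $0$ of radius $\delta\xi$. Define

$$E(Y,0)=BY\quad(Y\in V^N),\qquad E(c\otimes u,\xi)=c\otimes Bu+(\Pi_\xi c)\otimes v\quad(\xi\ge0).$$

We claim that $E$ is $\varepsilon$-Lipschitzian. Consider two points of the second kind with the same $\xi$, and put $d=c-\bar c$ and $\pi=\Pi_\xi c-\Pi_\xi\bar c$. Since $\langle d-\pi,\pi\rangle\ge0$, the increment of $E$ satisfies

$$\|(d-\pi)\otimes Bu+\pi\otimes(Bu+v)\|^2\le\varepsilon_0^2\left(\|d-\pi\|^2+2\langle d-\pi,\pi\rangle+\|\pi\|^2\right)=\varepsilon_0^2\|d\|^2.$$

Changing $\xi$ alone by $\Delta\xi$ changes $E$ by at most $2\delta|\Delta\xi|$. Points of different kinds can be compared through $(c\otimes u,0)$. In every case $\|\Delta E\|\le\varepsilon_0\|\Delta Y\|+2\delta|\Delta\xi|$, and the claim follows from the Cauchy–Schwarz inequality.

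Extend $E$ to $V^N\times\mathbb R$ by Kirszbraun's theorem. Then

$$\varphi(X,Y,\xi)=\big(\varphi_0X,\ W(Y+E(Y,\xi)),\ \sigma\xi\big)$$

satisfies (H2) with mismatch $\varepsilon$.

*Step 5: the maps $S_i$.* Put $G(X,Y)=Z_2X+\gamma[Z_2Y]\otimes u$, and

$$S_1(X,Y,\xi)=\Big(Z_1X,\ \ Z_1Y+\frac{\vartheta\,\Psi([\varphi_0X])}{\gamma(1-\vartheta)}\otimes u,\ \ b_1\xi+\frac{\gamma}{2\sigma}(\|\varphi_0X\|+C)\Big),$$

$$S_2(X,Y,\xi)=\Big(G(X,Y),\ \ Z_2Y,\ \ b_2\xi-\frac\gamma2(\|G(X,Y)\|+C)\Big).$$

As $\Psi$ and $\varphi_0$ do not depend on $\vartheta$, we can fix $\vartheta$ so small that the term containing $\Psi$ is $\gamma$-Lipschitzian. The map $\varphi_0$ is $2\sigma$-Lipschitzian and $G$ is $2$-Lipschitzian. Thus $S_i$ differs from (12) by a $2\gamma$-Lipschitzian map, and (H1) holds.

*Step 6: there is no solution.* Suppose that $U=(X,Y,\xi)$ and $\tilde U=(\tilde X,\tilde Y,\tilde\xi)$ satisfy

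$$U=P_KS_1\tilde U,\qquad\varphi\tilde U=P_KS_2\varphi U.$$

Then $Y=c\otimes u$ and $\varphi\tilde U=(t\otimes u,d\otimes u,\sigma\tilde\xi)$, with $c,d\in\mathbb R^N$, $t\in\mathbb R_+^N$ and $\xi,\tilde\xi\ge0$. Let $G_0$ be the first component of $S_2\varphi U$. Since $t\otimes u$ is its projection onto a cone, $\|t\|\le\|G_0\|$.

Put $\Xi=\gamma(\|t\|+C)/(2\sigma)$. The third components of the two equations give

$$\xi=(b_1\tilde\xi+\Xi)_+,\qquad\tilde\xi\le(\xi-\Xi)_+\le|b_1|\tilde\xi.$$

Hence $\tilde\xi=0$ and $\xi=\Xi$. It follows that $M\tilde Y=d\otimes u$, that is, $\tilde Y=d\otimes w$.

Put $c^*=\Psi(t)/(\gamma(1-\vartheta))$. The choice of $\delta'$ ensures that $\|c^*\|\le\delta\xi$. By (11) and (13), the second components give

$$c=d+\vartheta c^*,\qquad d=\lambda_0c+(1-\vartheta-\lambda_0)\Pi_\xi c.$$

Therefore

$$(1-\lambda_0)(c-\Pi_\xi c)+\vartheta\,\Pi_\xi c=\vartheta c^*.$$

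If $\|c\|>\delta\xi$, the left side has norm greater than $\vartheta\delta\xi$, which is impossible. So $c=c^*$ and $\gamma d=\Psi(t)$.

Finally, $G_0=Z_2\varphi_0X+\gamma d\otimes u$ and $X_j=\langle Z_1\varphi_0^{-1}(t_ju),u\rangle_+\,u$. The first components therefore give

$$t_j=\big(f(t_j)+\Psi_j(t)\big)_+,\qquad j=1,\dots,N,$$

contrary to Lemma 3.4. □

Let $a_1,a_2>0$. In the notation of Lemma 3.3, for all $u,w$ we have

$$k_1\|z_1\|^2+k_2\|z_2\|^2=\ell_1\|u\|^2+\ell_2\|w\|^2+\ell_3\|u-w\|^2,\tag{14}$$

where

$$\ell_1=k_2(1-\alpha_1)-k_1\alpha_2(1-\alpha_2),\quad\ell_2=k_1(1-\alpha_2)-k_2\alpha_1(1-\alpha_1),\quad\ell_3=k_1\alpha_2+k_2\alpha_1>0.$$

**Theorem 4.2.** Let $\rho r_1<1$ and $\eta r_2<1$, and let $\bar\varepsilon$ be given by (7).

(i) In every $H$ with $\dim H\ge2$, there is an unsolvable system (1) with mismatch $\bar\varepsilon$, in which $T_1,T_2,g,h$ are affine and $A$ is the normal cone of a line.

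(ii) Let $\dim H<\infty$, and suppose that $\lim_{t\to+\infty}\varphi(tv)/t$ exists for every $v$, as it does when $g,h$ are semialgebraic. If the system has mismatch $\varepsilon<\bar\varepsilon$, it has a solution.

(iii) We have $\varepsilon_*\le\bar\varepsilon$, with equality if and only if $\ell_1\ge0$ and $\ell_2\ge0$.

In particular, if $\ell_1,\ell_2\ge0$ and $2\le\dim H<\infty$, all systems with mismatch $\varepsilon$ are solvable if and only if

$$\frac{1+\varepsilon}{1-\varepsilon}\,(q_1+s_1)(q_2+s_2)<\left(1+\sqrt{1-a_1a_2}\right)^2.\tag{15}$$

**Proof of (i).** We work in $\mathbb C=\mathbb R^2$. Inverting the definition of $z_1,z_2$ gives

$$(1-\omega)u=z_2+\alpha_1z_1,\qquad(1-\omega)w=z_1+\alpha_2z_2.\tag{16}$$

By (8), we have $(1+\omega)(a_1w-u)=\alpha_1z_1-z_2$. Choose the sign in $\zeta_1=a_1\pm\mathrm is_1\in\Omega_1$ so that $\langle\zeta_1w,u\rangle=a_1\langle w,u\rangle+s_1|\det(u,w)|$. Then

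$$(1-\omega^2)\left(\langle\zeta_1w,u\rangle-|u|^2\right)=\alpha_1^2|z_1|^2+(1+\omega)s_1|\det(z_1,z_2)|-|z_2|^2.\tag{17}$$

For $\theta$ near $0$, let $k_i(\theta)$ be the positive root of $k^2=\alpha_i^2+(1+\omega)s_ik\cos\theta$. It is smooth and even, with $k_i(0)=k_i$. For $\delta_2$ near $\bar\varepsilon$, define $\delta_1$ by $1-\delta_1=k_1(\theta)k_2(\theta)(1+\delta_2)$, and put

$$z_1=1,\quad z_2=\mathrm i\,k_1(\theta)e^{\mathrm i\theta},\quad z_1'=(1-\delta_1)z_1,\quad z_2'=(1+\delta_2)z_2.\tag{18}$$

Define $u,w,u',w'$ by (16). By (17) and its counterpart for the second inclusion, there are $\zeta_i\in\Omega_i$ with

$$\langle\zeta_1w,u\rangle=|u|^2,\qquad\langle\zeta_2u',w'\rangle=|w'|^2.\tag{19}$$

So every member of the family (18) satisfies (5).

Now take $\theta=0$ and $\delta_2=\bar\varepsilon$, so that $\delta_1=\bar\varepsilon$. The matrix $\psi=\operatorname{diag}(1-\bar\varepsilon,1+\bar\varepsilon)$ sends $u,w$ to $u',w'$. Let $W$ be multiplication by $u/w'$, and set

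$$\varphi=W\psi,\qquad A=N_{\mathbb Ru},\qquad S_1v=\zeta_1v,\qquad S_2v=\zeta_2v+u.$$

Suppose that $(\tilde u,\tilde w)$ solves (3). Then $\varphi(\tilde w)=tu$ for some real $t$, so $\tilde w=tw$. By (19), the first equation gives $\tilde u=tu$, and the second gives $tu=(t+1)u$. This is impossible. In higher dimensions, keep the same line, and let $\varphi=|W|I$ and $S_i=a_iI$ on the orthogonal complement of the plane.

**Proof of (ii).** If $g,h$ are semialgebraic, then $t\mapsto\varphi(tv)/t$ is bounded and semialgebraic for $t\ge1$, so the limit exists.

The map $e_\infty(v)=\lim e(tv)/t$ is $\varepsilon$-Lipschitzian and positively homogeneous. Suppose there is no solution. The proof of Theorem 4.1(i) then gives a configuration with $u'-u=e_\infty(u)$ and $w'-w=e_\infty(w)$. By homogeneity,

$$\|(u'-u)-t(w'-w)\|\le\varepsilon\|u-tw\|\qquad\text{for all }t>0.$$

The form (14) is positive definite, and its mixed term $-2\ell_3\langle u,w\rangle$ has a negative coefficient. It therefore equals $c_1\|u-tw\|^2+c_2\|w\|^2$ for some constants $c_1,c_2,t>0$. Applying this also to the pair $(u'-u,w'-w)$, we obtain

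$$k_1\|z_1'-z_1\|^2+k_2\|z_2'-z_2\|^2\le\varepsilon^2\left(k_1\|z_1\|^2+k_2\|z_2\|^2\right).\tag{20}$$

Since $w\ne0$, Lemma 3.3 gives $\varepsilon\ge\bar\varepsilon$, a contradiction.

**Proof of (iii).** The vectors used in (i) form an $\bar\varepsilon$-configuration, so $\varepsilon_*\le\bar\varepsilon$. If $\ell_1,\ell_2\ge0$, then (6) and (14) give (20) for every $\varepsilon$-configuration. Hence $\varepsilon_*=\bar\varepsilon$ by Lemma 3.3.

Suppose that $\ell_1<0$ or $\ell_2<0$. In the family (18), let $v\mapsto v'$ be the real linear map sending $z_i$ to $z_i'$, and put $Q(v)=\bar\varepsilon^{\,2}|v|^2-|v'-v|^2$. In the basis $z_1,z_2$, this form has entries

$$Q_{11}=\bar\varepsilon^{\,2}-\delta_1^2,\quad Q_{22}=(\bar\varepsilon^{\,2}-\delta_2^2)k_1(\theta)^2,\quad Q_{12}=-(\bar\varepsilon^{\,2}+\delta_1\delta_2)k_1(\theta)\sin\theta.$$

They vanish at $(\delta_2,\theta)=(\bar\varepsilon,0)$, where their differentials are

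$$dQ_{11}=2\bar\varepsilon k_1k_2\,d\delta_2,\qquad dQ_{22}=-2\bar\varepsilon k_1^2\,d\delta_2,\qquad dQ_{12}=-2\bar\varepsilon^{\,2}k_1\,d\theta.$$

The range of this differential is the plane $k_1Q_{11}+k_2Q_{22}=0$. By (16), the triple $(Q(u),Q(w),Q(u-w))$ is a fixed invertible linear function of the three entries. By (14), the plane is

$$\ell_1Q(u)+\ell_2Q(w)+\ell_3Q(u-w)=0.$$

The coefficients have both signs, so the plane contains a triple of positive numbers. Moving $(\delta_2,\theta)$ slightly in the corresponding direction makes all three inequalities (6) strict for $\varepsilon=\bar\varepsilon$, while (5) still holds. Thus $\varepsilon_*<\bar\varepsilon$.

Finally, (15) is the inequality $\varepsilon<\bar\varepsilon$. The last assertion therefore follows from (i), (iii) and Theorem 4.1(i). □

**Remark 4.1.** From $k_2\ge\alpha_2$ and $k_1\le\alpha_1+(1+\omega)s_1$, we obtain

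$$\ell_1\ge\alpha_2(1+\omega)\rho\left(r_1-(1-\alpha_2)\sqrt{\mu_1^2-r_1^2}\right),\tag{21}$$

and similarly for $\ell_2$. So $\ell_1,\ell_2\ge0$ whenever $\mu_i\le\sqrt2\,r_i$ for both $i$. The same holds for all sufficiently small steps, since then $\alpha_i\to1$. It also holds if $a_1=a_2$ and $s_1=s_2$, when $\ell_i=k_1(1-\alpha_1)^2$. If $r_i=\mu_i$, condition (15) becomes

$$a_1a_2\,\frac{(\kappa+1)^2}{4\kappa}<1,\qquad\kappa=\frac{1+\varepsilon}{1-\varepsilon}.$$

Thus the constant of the Kantorovich inequality for matrices [4] governs nonlinear coordinates too.

On the other hand, $a_1=0.72$, $s_1=0.54$, $a_2=0.05$, $s_2=0.001$ give $\ell_1<-0.001$. For these constants and $\varepsilon_*<\varepsilon<\bar\varepsilon$, every finite-dimensional system with semialgebraic $g,h$ is solvable, but some finite-dimensional system with bi-Lipschitzian $g,h$ is not.

We now return to the setting of [7], in which the constants refer to $T_i$ itself.

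**Corollary 4.1.** Let $0<r_i\le\mu_i$ and $C>4$. There is a $\tau_0>0$, depending only on these numbers, with the following property. Let $\dim H<\infty$, let $T_i$ be $r_i$-strongly monotone and $\mu_i$-Lipschitzian, and let $g-I$ and $h-I$ be $\nu$-Lipschitzian. Then (1) has a solution, for every maximal monotone $A$, whenever

$$C\nu^2\le\rho r_1+\eta r_2\le\tau_0.$$

If $r_i<\mu_i$ for $i=1,2$, this statement is false in $\mathbb R^2$ for every $C<4$.

**Proof.** Put $\tau=\rho r_1+\eta r_2$ and use the constants (2). As $\tau\to0$, they tend to $r_i,\mu_i$ and the steps tend to $0$. So (H1) holds, and $\ell_1,\ell_2\ge0$ by (21). Moreover $k_1k_2=\omega(1+O(\tau))$ and $(1-\omega)/(1+\omega)=\sqrt{1-a_1a_2}$. Hence

$$\varepsilon_*=\bar\varepsilon=(1+o(1))\sqrt\tau,\qquad\frac{2\nu}{1-\nu}\le\Big(\frac2{\sqrt C}+o(1)\Big)\sqrt\tau,$$

and Theorem 4.1(i) applies.

Let $C<4$. Choose $c>1$ with $cC<4$ and $cr_i<\mu_i$. Take the example of Theorem 4.2(i), with both constants of the $i$-th inclusion equal to $cr_i$, and with $\rho=\eta$ chosen so that $\bar\varepsilon=2\nu/(1+\nu^2)$. By (16), $u$ and $w'$ are positive multiples of $1+\mathrm i$. So $W$ is a positive scalar, and the example remains unsolvable if $\varphi$ is any positive multiple of $\psi$. It is therefore realized by

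$$g=\operatorname{diag}(1+\nu,1-\nu),\quad h=\operatorname{diag}(1-\nu,1+\nu),\quad T_1=cr_1g,\quad T_2=cr_2h-u/\eta.$$

For small $\nu$, these operators satisfy the hypotheses of the corollary, and $\tau=(4/c+o(1))\nu^2\ge C\nu^2$. □

**Remark 4.2.** Conditions (17) and (18) of [7] imply $\rho r_1>2\operatorname{Lip}(g-I)$ and $\eta r_2>2\operatorname{Lip}(h-I)$. A linear relation between the steps and the mismatch is unavoidable if uniqueness is required for all data. To see this, let $a_1,a_2>0$, $H=\mathbb R$, $A=0$, and

$$\varepsilon=\frac{1-a_1a_2}{1+a_1a_2},\quad\varphi(v)=v+\varepsilon|v|,\quad S_1v=a_1v+1,\quad S_2v=a_2(v-1-\varepsilon).$$

Then $(a_1w+1,w)$ solves (3) for every $w\in[-1/a_1,0]$. For small steps, $\varepsilon\sim\tau/2$, while $\varepsilon_*\sim\sqrt\tau$. So Theorem 4.1(i) covers systems whose fixed point map is not a contraction in any metric.

**Conclusion.** Under (H1) and (H2), system (1) is solvable in every finite dimension when the mismatch is below $\varepsilon_*$. This is the least mismatch at which a solution with $x=y$ can be accompanied by another solution. When $r_i<\mu_i$, no larger bound works in all finite dimensions. When $a_i>0$ and $\ell_1,\ell_2\ge0$, inequality (15) is necessary and sufficient in each finite dimension from two on. Outside that range, we have not decided the borderline case $\varepsilon=\varepsilon_*$, sharpness when some $r_i=\mu_i$, or the threshold in a prescribed dimension.
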